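# The minimal degree of moment-preserving post-processing for hybrid FEM and elliptic optimal control

Claude

*Autonomous unpublished manuscript*

## Abstract

The Arnold–Brezzi post-processing of the hybrid Raviart–Thomas method of order $k$ preserves the moments of the Lagrange multipliers, and it is defined on triangles for even $k$. We determine how far this construction can be extended. For all $d\ge2$, $k\ge0$ and $-1\le j\le k$, we find the least degree of polynomials on a $d$-simplex whose facet moments up to degree $k$ and interior moments up to degree $j$ can be prescribed freely. For $j=k-1$ it is $k+\min\{d,r(k)\}$, where $r(k)$ is the largest integer $r$ with $r(r-1)/2\le k$. On tetrahedra, the facet moments alone require degree $k+3$ when $k=3$ or $k\ge5$, although counting dimensions allows $k+2$. The lower bounds apply to every post-processor that preserves the moments exactly, even a nonlinear or nonlocal one. For a penalized elliptic control problem with smooth solution on a convex polytope, and on quasi-uniform meshes, operators of minimal degree give controls with error $O(h^{k+2}+|\varepsilon|)$.

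## 1 Introduction

This paper concerns the post-processing of hybrid finite element approximations of the optimal control problem

$$\min_{q\in L^2(\Omega)}\ \frac\alpha2\|u-u_d\|^2+\frac\beta2\|\nabla u-\sigma_d\|^2+\frac\gamma2\|q\|^2 \tag{1}$$

subject to

$$-\Delta u=f+q\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega. \tag{2}$$

Here $\Omega\subset\mathbb R^d$ is a convex polytope with $d\ge2$. The parameters satisfy $\alpha,\beta\ge0$, $\alpha+\beta>0$ and $\gamma>0$.

Peralta [13] discretized (1)–(2) by hybrid Raviart–Thomas elements of order $k$ with penalty parameters $\varepsilon$, and obtained a post-processed control with error $O(h^{k+2}+|\varepsilon|)$. The post-processing is that of Arnold and Brezzi [2]. On each element, it returns a polynomial of degree $k+1$ that has the facet moments of the multiplier up to degree $k$ and the interior moments of the scalar variable up to degree $k-2$. The estimate is proved for $d=2$ and even $k$. We ask which degree such an operator must have for other $d$ and $k$.

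Let $m(d,k,j)$ be the least $m$ such that the facet moments up to degree $k$ and the interior moments up to degree $j$ of a polynomial of degree at most $m$ on a $d$-simplex can be prescribed arbitrarily. The value $j=-1$ means that no interior moments are prescribed. Put

$$r(k)=\max\{r\in\mathbb N: r(r-1)/2\le k\}=\Big\lfloor\tfrac12\big(1+\sqrt{8k+1}\big)\Big\rfloor .$$

We prove that

$$m(d,k,j)=\begin{cases}k+\min\{d,r(k)\}, & -1\le j\le k-1,\\ k+\min\{d+1,r(k)\}, & j=k,\end{cases} \tag{3}$$

with exactly the following exceptions. First, $m(d,0,0)=2$. Second, if $j\le k-2$, the value is $k+d-1$ when $d=2$ and $k$ is even, and when $k=d(d-1)/2+1$. Thus the saving of one degree, which occurs for every even order in the plane, survives at a single order in each higher dimension. For tetrahedra, this order is $k=4$.

The case $j=k$ has a special meaning for the control problem. In [13], post-processed variables are inserted back into the state and adjoint equations, which in general changes the discrete solution. We show that $m(d,k,k)$ is the least degree at which this insertion always leaves the solution unchanged while the facet moments are preserved.

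Some cases of (3) are known. For the role of parity on triangles, see Raviart and Thomas [14] and [2, 5, 12]. The case $j=k=0$ is the enriched Crouzeix–Raviart element [10]. Chen, Hu and Zhang [6] constructed tetrahedral elements of degree $k+2$ for $k=1,2$; by (3), their construction has no analogue of degree $5$ for $k=3$. Unenriched Crouzeix–Raviart spaces in higher dimensions, and their lack of facet degrees of freedom, are studied in [4, 7], where [7] also uses the symmetries of the simplex. For the relation between mixed and nonconforming methods, see [1].

For general $d$ and $k$, the best results known to us are upper bounds obtained from bubble functions. They are $k+d$ for $j=k-1$, by Gopalakrishnan and Qiu [9], and $k+d+1$ for $j=k$; see Führer and Heuer [8]. These works use the same moment conditions to define local Fortin operators for discontinuous Petrov–Galerkin methods. By (3), the first degree is optimal exactly when $k\ge d(d-1)/2$, and the second exactly when $k\ge d(d+1)/2$.

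Our lower bounds concern exact preservation of the moments. If this is given up, the convergence order $k+2$ alone can be reached with degree $k+1$, as in Stenberg's post-processing [15].

The paper is organized as follows. Section 2 describes the discretization and turns the moment problem into a question about the order of a zero of a Laurent polynomial. Formula (3) is proved in Section 3 and applied to the control problem in Section 4. Explicit examples are given in Section 5.

## 2 Hybrid discretization and the moment problem

### 2.1 Discretization

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2$, and $\|\cdot\|_l$ for the norm of $H^l$. The polynomials of degree at most $l$ form the space $P_l$, with $P_{-1}=\{0\}$. We assume that $f,u_d\in L^2(\Omega)$ and $\sigma_d\in H^1(\Omega)^d$.

Let $\mathcal T_h$ belong to a shape-regular and quasi-uniform family of simplicial meshes. We use three discontinuous spaces:

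- $W_h^k$ consists of the piecewise polynomials of degree at most $k$.
- $M_h^k$ consists of the facetwise polynomials of degree at most $k$ that vanish on $\partial\Omega$.
- $Y_h^k$ consists of the fields that belong to $RT_k(K)=P_k(K)^d+xP_k(K)$ on each element $K$.

The $L^2$-projections onto polynomials of degree $k$ on elements and on facets are $P_h$ and $\pi_h$. The Raviart–Thomas interpolant $\Pi_h$ satisfies $\operatorname{div}\Pi_h=P_h\operatorname{div}$ and $\|\tau-\Pi_h\tau\|\le Ch^l\|\tau\|_l$ for $1\le l\le k+1$.

Set $X_h=W_h^k\times M_h^k$ and $(\lambda,\theta)_h=\sum_Kh\int_{\partial K}\lambda\theta$, with associated norm $\|\cdot\|_h$. For $\mathbf z=(z,\theta)\in X_h$, put $|\mathbf z|_h=\|z\|+\|\theta\|_h$ and define $\nabla_h\mathbf z\in Y_h^k$ by

$$(\nabla_h\mathbf z,\tau)=\sum_{K\in\mathcal T_h}\Big(\int_{\partial K}\theta\,\tau\cdot\nu-\int_Kz\operatorname{div}\tau\Big)\qquad\forall\tau\in Y_h^k,$$

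where $\nu$ is the outer unit normal. The discrete inf-sup condition and scaling give the standard bounds [2, 3]

$$\|z\|\le C\|\nabla_h\mathbf z\|,\qquad\|\theta\|_h\le C\big(h\|\nabla_h\mathbf z\|+\|z\|\big). \tag{4}$$

Let $\varepsilon_1,\varepsilon_2\ge0$ and $|\varepsilon|=\varepsilon_1+\varepsilon_2$. For $\mathbf u=(u,\lambda)\in X_h$, define

$$c_\varepsilon(\mathbf u,\mathbf z)=\varepsilon_1(u,z)+\varepsilon_2(\lambda,\theta)_h,\qquad a_\varepsilon(\mathbf u,\mathbf z)=(\nabla_h\mathbf u,\nabla_h\mathbf z)+c_\varepsilon(\mathbf u,\mathbf z).$$

After the fluxes are eliminated, the penalized optimality system of [13, Section 4] for the state $\mathbf u_h=(u_h,\lambda_h)$ and the adjoint state $\mathbf w_h=(w_h,\mu_h)$ reads

$$\begin{aligned}a_\varepsilon(\mathbf u_h,\mathbf z)&=(f+q_h,z),\qquad q_h=-\gamma^{-1}w_h,\\ a_\varepsilon(\mathbf w_h,\mathbf z)&=\alpha(u_h-u_d,z)+\beta(\nabla_h\mathbf u_h-\Pi_h\sigma_d,\nabla_h\mathbf z)\end{aligned} \tag{5}$$

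for all $\mathbf z\in X_h$. It characterizes the minimizer of a strictly convex quadratic problem, so it has a unique solution.

Let $-1\le j\le k$. A *post-processor of type $j$ and degree $m$* is any map $R_h:X_h\to W_h^m$ such that, for every element $K$ and every facet $F$ of $K$,

$$\int_F\big((R_h\mathbf z)|_K-\theta\big)p=0\quad\forall p\in P_k(F),\qquad\int_K(R_h\mathbf z-z)p=0\quad\forall p\in P_j(K). \tag{6}$$

The Arnold–Brezzi operator has type $\max\{k-2,-1\}$ and degree $k+1$.

### 2.2 The moment problem

Let $n=d+1$, and let $K$ be a simplex with barycentric coordinates $\xi_1,\dots,\xi_n$ and facets $F_i=\{\xi_i=0\}$. The $L^2$-projections define the moment map

$$\mathcal M_j:H^1(K)\to P_j(K)\times\prod_{i=1}^nP_k(F_i).$$

The number $m(d,k,j)$ is the least $m$ for which the restriction of $\mathcal M_j$ to $P_m(K)$ is onto. It is nondecreasing in $k$ and $j$.

By affine invariance, we may take $K=\{\xi\in\mathbb R_+^n:\sum_i\xi_i=1\}$. We normalize the measures on $K$ and $F_i$ so that the Lebesgue measures on the cones over them are $\varrho^{n-1}d\varrho\,d\xi$ and $\varrho^{n-2}d\varrho\,d\xi$.

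Surjectivity fails precisely when there is a nonzero tuple $(p_0,\dots,p_n)$, with $p_0\in P_j(K)$ and $p_i\in P_k(F_i)$, such that

$$L(v):=\int_Kp_0v+\sum_{i=1}^n\int_{F_i}p_iv=0\qquad\forall v\in P_m(K). \tag{7}$$

We call such a tuple an *obstruction to $P_m$*.

For $\ell\ge0$, let $\mathcal G_\ell$ be the space of Laurent polynomials in $t_1,\dots,t_n$ that are homogeneous of degree $\ell-1$ and have the form

$$G=G_0+\sum_{i=1}^n\frac{G_i}{t_i}, \tag{8}$$

where $G_0,\dots,G_n$ are polynomials and $G_i$ does not depend on $t_i$ for $i\ge1$. Equivalently, each monomial of $G$ has at most one negative exponent, and that exponent is $-1$. The representation (8) is unique. We write $\operatorname{ord}G$ for the order of the zero of $G$ at $\mathbf 1=(1,\dots,1)$.

Given $p_0\in P_{\ell-1}(K)$ and $p_i\in P_\ell(F_i)$, represent $p_0$ as a homogeneous polynomial of degree $\ell-1$ in all the $\xi_l$. Likewise, represent $p_i$ as a homogeneous polynomial of degree $\ell$ in the $\xi_l$ with $l\ne i$. These representations are unique. Define $G$ by (8) with $G_i=Bp_i$, where $B$ is the linear map given by $B\xi^c=c!\,t^c$ for multi-indices $c$.

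**Lemma 1** *The map $(p_0,\dots,p_n)\mapsto G$ is a linear bijection from $P_{\ell-1}(K)\times\prod_iP_\ell(F_i)$ onto $\mathcal G_\ell$. Moreover, (7) holds if and only if $\operatorname{ord}G\ge m+1$.*

*Proof* The first claim holds because $B$ only rescales monomials. For the second, we pass to the cone over $K$, as in the classical evaluation of Dirichlet integrals. For $\zeta\in(0,\infty)^n$ and $t_l=1/\zeta_l$,

$$\Phi(\zeta):=\int_{\mathbb R^n_+}p_0e^{-\zeta\cdot\xi}+\sum_{i=1}^n\int_{\mathbb R_+^n\cap\{\xi_i=0\}}p_ie^{-\zeta\cdot\xi}=t_1\cdots t_n\,G(t).$$

Differentiate at $\zeta=\mathbf 1$ and integrate first in $\varrho=\sum_l\xi_l$. All $n+1$ integrals contain the same power of $\varrho$, so

$$(-\partial)^c\Phi(\mathbf 1)=\Gamma(\ell+|c|+n-1)\,L(\xi^c).$$

Hence (7) says that $\Phi$ vanishes to order at least $m+1$ at $\mathbf 1$. Neither the substitution $t_l=1/\zeta_l$ nor the factor $t_1\cdots t_n$ changes this order. ∎

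An element of $\mathcal G_\ell$ in fewer than $n$ variables can be regarded as one in $n$ variables, with the same order and the same $G_0$. This will let us transfer obstructions to higher dimensions.

## 3 Sharp degree bounds for the facet and interior moments

In this section we prove (3). For variables $y_1,\dots,y_N$, write

$$V(y)=\prod_{a<b}(y_a-y_b),\qquad A(y)=\frac{V(y)}{y_1\cdots y_N},\qquad D=\sum_{a=1}^N\partial_a .$$

The Vandermonde polynomial $V$ has degree and order $N(N-1)/2$, and $DV=0$. The exponents in each of its monomials are a permutation of $0,\dots,N-1$. Therefore each monomial of $A$ has exactly one negative exponent, equal to $-1$. If $V_a$ denotes the Vandermonde polynomial in the variables other than $y_a$, then

$$V|_{y_a=0}=\pm V_a\prod_{b\ne a}y_b. \tag{9}$$

The upper bounds are obtained by identifying variables. An *$N$-merging* is a surjection $\kappa:\{1,\dots,n\}\to\{1,\dots,N\}$. For $G\in\mathcal G_\ell$, put

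$$G^\kappa(y)=G(y_{\kappa(1)},\dots,y_{\kappa(n)}),\qquad Q^\kappa=y_1\cdots y_N\,G^\kappa .$$

Then $Q^\kappa$ is a homogeneous polynomial of degree $\ell+N-1$ with $\operatorname{ord}Q^\kappa\ge\operatorname{ord}G$. By (8),

$$Q^\kappa|_{y_a=0}=\Big(\prod_{b\ne a}y_b\Big)\sum_{\kappa(i)=a}G_i^\kappa|_{y_a=0}. \tag{10}$$

**Lemma 2** *Let $G\in\mathcal G_\ell$ and $2\le N\le n$.*

(a) *If $\operatorname{ord}G\ge\ell+N$, then $Q^\kappa=0$ for every $N$-merging.*

(b) *If $\operatorname{ord}G\ge\ell+N-1$, then for every $N$-merging we have $Q^\kappa=VS$, where $S$ is a homogeneous polynomial with $DS=0$.*

(c) *If $Q^\kappa=0$ for every $N$-merging, then each $G_i$ with $i\ge1$ vanishes at all points of $\mathbb R^{n-1}$ that have at most $N-1$ distinct coordinates.*

*Proof* A nonzero polynomial cannot vanish to an order greater than its degree. This gives (a), and the argument also applies when $N=1$.

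In (b), the order of $Q^\kappa$ is at least its degree. Thus $Q^\kappa(\mathbf 1+y)$ equals its part of top degree, which is $Q^\kappa(y)$. The part of the next lower degree is $DQ^\kappa$, so $DQ^\kappa=0$. By (a) for $(N-1)$-mergings, $Q^\kappa$ vanishes on every hyperplane $y_a=y_b$. Hence $Q^\kappa=VS$, and $DV=0$ gives $DS=0$.

For (c), take mergings with $\kappa^{-1}(N)=\{i\}$. Then (10) gives $G_i^\kappa=0$. Every point with at most $N-1$ distinct coordinates is covered by such a merging. ∎

The next lemma explains the number $r(k)$. It is a weak form of a theorem of Kleitman and Lovász [11], and it has a short direct proof.

**Lemma 3** *A polynomial of degree at most $k$ that vanishes at all points with at most $r(k)$ distinct coordinates is zero.*

*Proof* A sum of $r$ distinct nonnegative integers is at least $r(r-1)/2$. Hence every point with nonnegative integer coordinates of sum at most $k$ has at most $r(k)$ distinct coordinates. These points are the Lagrange nodes of degree $k$, which are unisolvent for $P_k$. ∎

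In the next two theorems, we use the abbreviations

$$\rho=\min\{d,r(k)\},\qquad s=k-\rho(\rho-1)/2\ge0 .$$

**Theorem 1** *For $d\ge2$ and $k\ge0$, we have $m(d,k,k-1)=k+\rho$.*

*Proof* We apply Lemma 1 with $\ell=k$. The function

$$G=(t_1-t_2)^s\,A(t_1,\dots,t_{\rho+1})$$

is a nonzero element of $\mathcal G_k$ of order $s+\rho(\rho+1)/2=k+\rho$. It gives an obstruction to $P_{k+\rho-1}$.

Conversely, let $G\in\mathcal G_k$ have order at least $k+\rho+1$. By Lemma 2(a), $Q^\kappa=0$ for all $(\rho+1)$-mergings. If $\rho=d$, this already says that $G=0$. Otherwise $\rho=r(k)$, and Lemmas 2(c) and 3 give $G_i=0$ for $i\ge1$. Then $G=G_0$ is a polynomial whose order exceeds its degree, so again $G=0$. ∎

We next treat smaller sets of interior moments, including the set used by Arnold and Brezzi.

**Theorem 2** *Let $d\ge2$ and $-1\le j\le k-2$. If $d=2$ and $k$ is even, or if $k=d(d-1)/2+1$, then $m(d,k,j)=k+d-1$. In all other cases, $m(d,k,j)=k+\rho$.*

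*Proof* Here $k\ge1$ and $\rho\ge2$. Theorem 1 gives $m(d,k,j)\le k+\rho$. Equality follows whenever there is an obstruction to $P_{k+\rho-1}$ with $p_0=0$. We distinguish three cases.

*Case 1: $s$ is even, or $\rho\ge3$ and $s\ge3$.* By the observation after Lemma 1, it suffices to find the obstruction on a $\rho$-simplex. Let $F=\{\xi_{\rho+1}=0\}$ and $V_F=V(\xi_1,\dots,\xi_\rho)$.

On $F$, the symmetric polynomials of degree at most $s$ have a basis consisting of the monomials of weighted degree at most $s$ in the elementary symmetric polynomials $e_2,\dots,e_\rho$, where $e_l$ has weight $l$. In the present case, some monomial has weighted degree exactly $s$. So there is a symmetric $S\ne0$ on $F$, of degree at most $s$, that is orthogonal to all symmetric polynomials of degree at most $s-1$ for the weight $V_F^2\,\xi_1\cdots\xi_\rho$. Define

$$L(v)=\int_FV_F\,S\sum_\pi\operatorname{sgn}(\pi)\,v\circ\pi, \tag{11}$$

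where $\pi$ runs over the permutations of the $\rho+1$ barycentric coordinates. This functional has the form (7), with $p_0=0$ and facet densities of degree at most $\rho(\rho-1)/2+s=k$. Its density on $F$ is $\rho!\,V_FS\ne0$.

If $\deg v\le k+\rho-1$, the alternating sum in (11) equals $V(\xi_1,\dots,\xi_{\rho+1})T$, where $T$ is symmetric and of degree at most $s-1$. By (9),

$$L(v)=\pm\int_FV_F^2\,\xi_1\cdots\xi_\rho\,S\,T=0 .$$

*Case 2: Case 1 does not apply, and $\rho<d$.* Then $\rho=r(k)$, so $s\le\rho-1$, and therefore $s=1$. With $t'=(t_3,\dots,t_{\rho+2})$, put

$$G=(t_1-t_2)\big(A(t_1,t')+A(t_2,t')\big)\in\mathcal G_k .$$

The second factor equals $2A(t_1,t')$ when $t_1=t_2$, so $G\ne0$. Also, $\operatorname{ord}G\ge1+\rho(\rho+1)/2=k+\rho$.

Every monomial of $t_1A(t_2,t')$ and of $t_2A(t_1,t')$ has a negative exponent. The polynomial parts of $t_1A(t_1,t')$ and $t_2A(t_2,t')$ both equal $V(0,t')/(t_3\cdots t_{\rho+2})$, and they cancel in $G$. Hence $G_0=0$, as required.

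*Case 3: Case 1 does not apply, and $\rho=d$.* This means that $d=2$ and $k$ is even, or that $k=d(d-1)/2+1$. Since $s-1$ is even, the construction of Case 1 applies with $k-1$ in place of $k$. It gives an obstruction to $P_{k+d-2}$, so $m(d,k,j)\ge k+d-1$.

Now suppose that (7) holds with $m=k+d-1$. Since $\deg p_0\le k-2$, we may take $v=\xi_1\cdots\xi_np_0$. This gives $p_0=0$.

If $k=d(d-1)/2+1$, then Lemma 2(b) with $N=n$ yields

$$t_1\cdots t_n\,G=V\sum_ic_it_i,\qquad\sum_ic_i=0 .$$

Because $G_0=0$, no monomial on the right is divisible by $t_1\cdots t_n$. The coefficient of $t_1t_2t_3^2\cdots t_n^{n-1}$ is $\pm(c_1-c_2)$, so $c_1=c_2$. By permuting the indices, all the $c_i$ are equal. Thus they vanish, and $G=0$.

If $d=2$ and $k$ is even, we use the classical argument behind [2, 14]. Testing with edge bubbles times $P_{k-1}$ shows that each $p_i$ is a multiple of the derivative of the Legendre polynomial of degree $k+1$ on $F_i$. This derivative is even about the midpoint and has nonzero integral. With $c_i=\int_{F_i}p_i$, the equations $L(\xi_a)=0$ become $\sum_{i\ne a}c_i=0$ for $a=1,2,3$. Hence all $c_i$, and therefore all $p_i$, vanish. ∎

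For $j=k$, we must apply Lemma 1 with $\ell=k+1$ and keep track of the fact that the facet densities have degree only $k$. For positive weights $\omega=(\omega_1,\dots,\omega_N)$, define

$$E_\omega=\sum_{a=1}^N\big(y_a^2\partial_a+\omega_ay_a\big),\qquad B_\omega\xi^c=(\omega)_c\,y^c,$$

where $(\omega)_c=\prod_a\omega_a(\omega_a+1)\cdots(\omega_a+c_a-1)$. Unit weights give $B_\omega=B$. Let $E_\omega^{(a)}$ be the corresponding operator in the variables other than $y_a$. We need four properties.

**(E1)** We have $B_\omega\big((\sum_a\xi_a)p\big)=E_\omega B_\omega p$, as one checks on monomials. In particular, $E_\omega$ is injective.

**(E2)** Identifying variables commutes with $E_\omega$ if the weights of the identified variables are added. Also, $(E_\omega T)|_{y_a=0}=E_\omega^{(a)}(T|_{y_a=0})$. Both statements follow from the chain rule.

**(E3)** We have $E_\omega(VT)=VE_{\omega'}T$, where $\omega'_a=\omega_a+N-1$. Indeed, $\sum_ay_a^2\partial_aV=V\sum_{a<b}(y_a+y_b)$.

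**(E4)** If $V$ divides $E_\omega T$, then $V$ divides $T$. Indeed, (E1) and (E2) show that $T$ vanishes on each hyperplane $y_a=y_b$.

**Lemma 4** *Let $N\ge3$ and $l\ge0$, and let the weights be positive. There is a nonzero homogeneous polynomial $S$ of degree $l$ with*

$$DS=0,\qquad S|_{y_a=0}\in\operatorname{range}E_\omega^{(a)}\quad(a=1,\dots,N) \tag{12}$$

*if and only if $l\ge N$.*

*Proof* Let $H=\{\xi:\sum_a\xi_a=0\}$. Among the homogeneous polynomials of degree $l$, let $U_0$ consist of those vanishing on $H$. Let $U\supset U_0$ consist of those vanishing on $H\cap\{\xi_a=0\}$ for every $a$. By (E1), the range conditions in (12) say that $S\in B_\omega U$. Also by (E1), $B_\omega U_0$ is the range of $E_\omega$ in degree $l$.

Take the inner product in which the monomials are orthogonal and $\langle y^c,y^c\rangle=c!/(\omega)_c$. It is the usual one for the lowest-weight representations of $\mathfrak{sl}_2$. We have

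$$\langle E_\omega y^c,y_ay^c\rangle=\frac{(c_a+1)\,c!}{(\omega)_c}=\langle y^c,D(y_ay^c)\rangle,$$

so $D$ is the adjoint of $E_\omega$. The solutions of (12) therefore form the orthogonal complement of $B_\omega U_0$ in $B_\omega U$.

Since $N\ge3$, the linear forms $\xi_a|_H$ are pairwise nonproportional. So $p\in U$ if and only if $p|_H$ is divisible by $\xi_1\cdots\xi_N|_H$. Consequently, $U\ne U_0$ exactly when $l\ge N$. ∎

**Theorem 3** *Let $d\ge2$. Then $m(d,0,0)=2$, and $m(d,k,k)=k+\min\{d+1,r(k)\}$ for $k\ge1$.*

*Proof* For $k=0$, there are $d+2$ conditions, so $P_1$ is too small. It does match arbitrary facet means. The quadratic $\sum_i\xi_i^2-2/(d+1)$ has zero facet means and the nonzero mean $2/(d+2)-2/(d+1)$ on $K$. Hence $m(d,0,0)=2$.

Let $k\ge1$ and $r=r(k)\ge2$. A density $p_i\in P_{k+1}(F_i)$ has degree at most $k$ exactly when its homogeneous representative is divisible by $\sum_{l\ne i}\xi_l$. By Lemma 1 and (E1), the obstructions to $P_m$ correspond to the nonzero $G\in\mathcal G_{k+1}$ with $\operatorname{ord}G\ge m+1$ and

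$$G_i=E^{(i)}_{\mathbf 1}H_i\qquad(i=1,\dots,n), \tag{13}$$

where $H_i$ is homogeneous of degree $k$ and independent of $t_i$.

*Case 1: $r\ge d+1$.* Theorem 1 gives $m(d,k,k)\le m(d,k+1,k)=k+d+1$.

For the lower bound, note that $l=k+n-n(n-1)/2\ge n$. Take $S$ of degree $l$ from Lemma 4, with $N=n$ and all weights equal to $d$, and put $G=AS\in\mathcal G_{k+1}$. Since $DS=0$, we have $S(\mathbf 1+t)=S(t)$. Hence

$$\operatorname{ord}G=n(n-1)/2+l=k+d+1 .$$

By (9) and (10), $G_i=\pm V_i\,S|_{t_i=0}$. Thus (12), together with (E3) in $d$ variables, gives (13). So $G$ yields an obstruction to $P_{k+d}$.

*Case 2: $r\le d$.* Theorem 1 gives $m(d,k,k)\ge k+r$. Suppose that $G\in\mathcal G_{k+1}$ satisfies (13) and $\operatorname{ord}G\ge k+r+1$. We must show that $G=0$.

Let $\kappa$ be an $N$-merging with $N=r+1\ge3$, and let $\omega_a$ be the number of elements of $\kappa^{-1}(a)$. By Lemma 2(b), $Q^\kappa=VS$ with $DS=0$. Since $k<r(r+1)/2$, the degree of $S$ is

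$$k+r+1-r(r+1)/2<N .$$

Combining (9), (10), (13) and (E2), we obtain

$$\pm V_a\,S|_{y_a=0}=E^{(a)}_\omega T_a,\qquad T_a=\sum_{\kappa(i)=a}H_i^\kappa|_{y_a=0}.$$

By (E4), $V_a$ divides $T_a$. Then (E3) in $N-1$ variables shows that $S|_{y_a=0}$ is in the range of $E^{(a)}_{\omega'}$, where $\omega'_b=\omega_b+N-2$. These weights do not depend on $a$, so Lemma 4 gives $S=0$.

We have shown that $Q^\kappa=0$ for all $(r+1)$-mergings. By Lemma 2(c), each $G_i$ with $i\ge1$ vanishes at all points with at most $r$ distinct coordinates. By (13), (E2) and (E1), so does $H_i$. Lemma 3 gives $H_i=0$. Finally, $G=G_0$ is a polynomial whose order exceeds its degree, so $G=0$. ∎

## 4 Post-processing of the penalized optimal control problem

We now return to (5). The first result shows that $m(d,k,j)$ is the exact degree needed for post-processing. It also shows that the lower bound cannot be avoided in general by using the fact that the input solves the optimality system.

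For the latter purpose, call a mesh a *star* if it consists of a central simplex $K$ and one further simplex on each facet of $K$, with no other interior facets. Examples are a triangle cut into four congruent triangles and a cube cut into five tetrahedra. In any dimension, attaching sufficiently flat simplices over the barycenters of the facets of $K$ gives a star with convex union.

For $v\in H_0^1(\Omega)$, write $I_hv=(P_hv,\pi_hv)\in X_h$.

**Theorem 4** *Let $d\ge2$, $k\ge0$ and $-1\le j\le k$.*

(a) *There is a linear, elementwise post-processor $R_h$ of type $j$ and degree $m(d,k,j)$ such that, with $C$ independent of $h$,*

$$\|R_h\mathbf z\|\le C|\mathbf z|_h,\qquad\|v-R_hI_hv\|\le Ch^{k+2}\|v\|_{k+2} \tag{14}$$

*for all $\mathbf z\in X_h$ and $v\in H^{k+2}(\Omega)\cap H_0^1(\Omega)$.*

(b) *If $m<m(d,k,j)$ and some element has no facet on $\partial\Omega$, then there is no post-processor of type $j$ and degree $m$.*

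(c) *Let $m<m(d,k,j)$ and let the mesh be a star. For any admissible $\alpha,\beta,\gamma,\varepsilon$, there are smooth $f,u_d,\sigma_d$ such that no function in $W_h^m$ satisfies the moment conditions (6) for the optimal adjoint state $\mathbf w_h$.*

*Proof* (a) We work on the reference simplex. The map $\mathcal M_k$ is injective on $P_{k+1}$. Indeed, if $v\in P_{k+1}$ and $\mathcal M_kv=0$, then

$$\int_K|\nabla v|^2=\int_{\partial K}v\,\partial_\nu v-\int_Kv\,\Delta v=0,$$

and $v$ has mean zero. Let $R_0$ be a linear left inverse with values in $P_{k+1}$.

Let $J$ be a linear right inverse of $\mathcal M_j$ with values in $P_{m(d,k,j)}$. Let $\Lambda$ project the interior component of the data onto $P_j$, so that $\mathcal M_j=\Lambda\mathcal M_k$. Since $m(d,k,j)\ge k+1$, the operator

$$R=R_0+J\Lambda(\mathrm{id}-\mathcal M_kR_0)$$

has values in $P_{m(d,k,j)}$. It satisfies $\mathcal M_jR=\Lambda$ and $R\mathcal M_kv=v$ for $v\in P_{k+1}$. Transport $R$ to each element by an affine map. Then (6) holds, and (14) follows from scaling and the Bramble–Hilbert lemma.

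(b) On such an element, the local data of $\mathbf z\in X_h$ are arbitrary. The claim is then the definition of $m(d,k,j)$.

(c) It suffices to show that $\mathbf w_h$ can have arbitrary local data on the central simplex $K$. Let $T$ be the neighbor of $K$ across a facet $F$, and let $\nu$ be the outer normal of $T$ on $F$. We claim that the map

$$P_k(T)\to P_k(F),\qquad w\mapsto\big(\nabla_h(w,0)|_T\cdot\nu\big)\big|_F \tag{15}$$

is onto.

Suppose that $\theta\in P_k(F)$ is orthogonal to its range. Define $\tau\in RT_k(T)$ by

$$\int_T\tau\cdot\psi=\int_F\theta\,\psi\cdot\nu\qquad\forall\psi\in RT_k(T).$$

Taking $\psi=\nabla_h(w,0)|_T$ for all $w$ gives $\operatorname{div}\tau=0$, so $\tau\in P_k(T)^d$. Taking for $\psi$ the component of $\tau$ parallel to $F$ then gives $\tau=\phi\nu$ with $\phi\in P_k(T)$. Finally, take $\psi=(x-x_F)\phi$ with $x_F\in F$. This gives

$$\int_T\big((x-x_F)\cdot\nu\big)\phi^2=0 .$$

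The weight has one sign in $T$, so $\phi=0$. The normal traces of $RT_k(T)$ fill $P_k(F)$, and hence $\theta=0$. The claim follows.

Now prescribe $\mathbf w=(w,\mu)$ arbitrarily on $K$ and its facets. By the surjectivity of (15), we can choose $w$ on each neighbor so that $a_\varepsilon(\mathbf w,(0,\theta))=0$ for all $\theta\in M_h^k$. Then $a_\varepsilon(\mathbf w,\mathbf z)=(g,z)$ for some $g\in W_h^k$ and all $\mathbf z\in X_h$.

The projection $P_h$ maps $C_c^\infty(\Omega)$ onto $W_h^k$, every such function is the divergence of a smooth field, and $\alpha+\beta>0$. So there are smooth data with

$$P_hf=\gamma^{-1}w,\qquad P_h(\beta\operatorname{div}\sigma_d-\alpha u_d)=g .$$

The normal continuity of $\Pi_h\sigma_d$ gives

$$(\Pi_h\sigma_d,\nabla_h\mathbf z)=-(\operatorname{div}\sigma_d,z). \tag{16}$$

Hence $\mathbf u_h=0$ and $\mathbf w_h=\mathbf w$ solve (5). ∎

The operators of minimal degree extend the estimates for the post-processed variables in [13, Theorems 11 and 12] to all $k$ and $d$. The argument combines the duality technique of [2] with an energy estimate, and we include it because [13] treats the plane only. Recall that the optimal control is $\bar q=-\gamma^{-1}\bar w$, where $\bar u$ is the optimal state and $\bar w\in H_0^1(\Omega)$ solves

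$$-\Delta\bar w=\alpha(\bar u-u_d)-\beta\operatorname{div}(\nabla\bar u-\sigma_d).$$

**Theorem 5** *Suppose that $\bar u,\bar w\in H^{k+3}(\Omega)$. Let $R_h$ be as in Theorem 4(a), and put $q_h^*=-\gamma^{-1}R_h\mathbf w_h$. Then, with $C$ independent of $h$ and $\varepsilon$,*

$$\|q_h^*-\bar q\|+\|R_h\mathbf u_h-\bar u\|+\|R_h\mathbf w_h-\bar w\|\le C\big(h^{k+2}+|\varepsilon|\big). \tag{17}$$

*Proof* For $v\in H^{k+3}(\Omega)\cap H_0^1(\Omega)$, define $\tilde{\mathbf v}\in X_h$, with first component $\tilde v$, by

$$(\nabla_h\tilde{\mathbf v},\nabla_h\mathbf z)=(-\Delta v,z)\qquad\forall\mathbf z\in X_h .$$

The field $\tilde\sigma=\nabla_h\tilde{\mathbf v}$ belongs to $H(\operatorname{div})$, and $\operatorname{div}\tilde\sigma=P_h\Delta v$. Moreover, $\nabla_hI_hv$ is the $L^2$-projection of $\nabla v$ onto $Y_h^k$. Thus

$$(\nabla v-\tilde\sigma,\tau)=-(P_hv-\tilde v,\operatorname{div}\tau)\qquad\forall\tau\in Y_h^k\cap H(\operatorname{div}).$$

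Taking $\tau=\Pi_h\nabla v-\tilde\sigma$ gives $\|\nabla v-\tilde\sigma\|\le Ch^{k+1}\|v\|_{k+2}$. Next, let $\chi\in H_0^1(\Omega)$ solve $\Delta\chi=P_hv-\tilde v$. By convexity, $\|\chi\|_2\le C\|P_hv-\tilde v\|$. Taking $\tau=\Pi_h\nabla\chi$ gives

$$\|P_hv-\tilde v\|^2=(\nabla v-\tilde\sigma,\nabla\chi-\Pi_h\nabla\chi)+(\Delta v-P_h\Delta v,\chi-P_h\chi).$$

Together with (4), these relations imply

$$|I_hv-\tilde{\mathbf v}|_h\le Ch^{k+2}\|v\|_{k+3}. \tag{18}$$

Apply this construction to $\bar u$ and $\bar w$. Put $\mathbf e=\mathbf u_h-\tilde{\mathbf u}$ and $\boldsymbol\eta=\mathbf w_h-\tilde{\mathbf w}$, with first components $e$ and $\eta$. From (5) and (16),

$$\begin{aligned}a_\varepsilon(\mathbf e,\mathbf z)&=-\gamma^{-1}(\eta,z)+\ell_1(\mathbf z),\\ a_\varepsilon(\boldsymbol\eta,\mathbf z)&=\alpha(e,z)+\beta(\nabla_h\mathbf e,\nabla_h\mathbf z)+\ell_2(\mathbf z),\end{aligned} \tag{19}$$

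where

$$\ell_1(\mathbf z)=\gamma^{-1}(P_h\bar w-\tilde w,z)-c_\varepsilon(\tilde{\mathbf u},\mathbf z),\qquad\ell_2(\mathbf z)=\alpha(\tilde u-P_h\bar u,z)-c_\varepsilon(\tilde{\mathbf w},\mathbf z).$$

Let $\|\cdot\|_a$ be the norm induced by $a_\varepsilon$, and let $\delta=h^{k+2}+|\varepsilon|$. By (4) and (18), $|\ell_i(\mathbf z)|\le C\delta\|\mathbf z\|_a$. Hence (19) gives

$$\|\mathbf e\|_a+\|\boldsymbol\eta\|_a\le C(\|\eta\|+\delta).$$

Test the first equation of (19) with $\boldsymbol\eta$ and the second with $\mathbf e$, and subtract. This yields

$$\alpha\|e\|^2+\beta\|\nabla_h\mathbf e\|^2+\gamma^{-1}\|\eta\|^2=\ell_1(\boldsymbol\eta)-\ell_2(\mathbf e)\le C\delta(\|\eta\|+\delta).$$

Therefore $\|\eta\|\le C\delta$, and $|\mathbf e|_h+|\boldsymbol\eta|_h\le C\delta$ by (4). Now (18) and (14) give (17). ∎

Following [13], one may feed the post-processed variables back into (5). This means replacing $q_h$ by $-\gamma^{-1}R_h\mathbf w_h$, and replacing $u_h$ by $R_h\mathbf u_h$ in the term $\alpha(u_h-u_d,z)$. We say that $R_h$ *commutes with the optimality system* if, for all data, the solution of (5) also solves the modified system.

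**Corollary 1** *Every post-processor of type $k$ commutes with the optimality system. On a star, every post-processor that preserves the facet moments and commutes with the optimality system has degree at least $m(d,k,k)$.*

*Proof* For type $k$, we have $P_hR_h\mathbf z=z$. The replaced terms are tested only against $W_h^k$, so the two systems are identical.

Conversely, suppose that the state equation remains valid after the replacement. Then $P_hR_h\mathbf w_h=w_h$. Thus (6) holds with $j=k$ for every optimal adjoint state, and Theorem 4(c) applies. ∎

## 5 Examples

Table 1 lists the values given by Theorems 1–3 in two and three dimensions. The entries in bold are the exceptional cases of Theorem 2.

**Table 1** The minimal degree $m(d,k,j)$

| $d$ | Interior moments | $k=0$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|---|---|
| 2 | $j\le k-2$ | – | 3 | **3** | 5 | **5** | 7 | **7** | 9 |
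| 2 | $j=k-1$ | 1 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
| 2 | $j=k$ | 2 | 3 | 4 | 6 | 7 | 8 | 9 | 10 |
| 3 | $j\le k-2$ | – | 3 | 4 | 6 | **6** | 8 | 9 | 10 |
| 3 | $j=k-1$ | 1 | 3 | 4 | 6 | 7 | 8 | 9 | 10 |
| 3 | $j=k$ | 2 | 3 | 4 | 6 | 7 | 8 | 10 | 11 |

First, consider a tetrahedron with $k=3$. The Arnold–Brezzi conditions consist of $40$ face moments and $4$ interior moments, whereas $\dim P_5=56$. Nevertheless, (11) with $S=1$ gives

$$\sum_{i=1}^4\frac{(-1)^i}{|F_i|}\int_{F_i}v\prod_{\substack{a<b\\ a,b\ne i}}(\xi_a-\xi_b)\,ds=0\qquad\forall v\in P_5(K).$$

Take the multiplier that equals $(\xi_1-\xi_2)(\xi_1-\xi_3)(\xi_2-\xi_3)$ on $F_4$ and zero on the other faces. It violates this identity, so no quintic polynomial has its moments.

For general $k$, the traces of $P_{k+2}$ on the boundary of a tetrahedron form a space of dimension $2k^2+8k+10$, and there are $2k^2+6k+4$ face moments. The surplus $2k+6$ grows with $k$. Yet by Theorem 2, degree $k+2$ fails for every $k\ge5$.

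Second, consider a triangle with $k=j=2$. There are nine edge moments and six interior moments, and $\dim P_4=15$. By Theorem 3, these moments are unisolvent for $P_4$. Thus $(w_h,\mu_h)$ determines a unique piecewise quartic control $q_h^*$, one degree lower than the construction with element bubbles. This control produces exactly the same discrete state as $q_h$. Under the assumptions of Theorem 5, its error is $O(h^4+|\varepsilon|)$.

## References

1. Arbogast, T., Chen, Z.: On the implementation of mixed methods as nonconforming methods for second-order elliptic problems. Math. Comp. **64**, 943–972 (1995)
2. Arnold, D.N., Brezzi, F.: Mixed and nonconforming finite element methods: implementation, postprocessing and error estimates. RAIRO Modél. Math. Anal. Numér. **19**, 7–32 (1985)
3. Boffi, D., Brezzi, F., Fortin, M.: Mixed Finite Element Methods and Applications. Springer, Heidelberg (2013)
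4. Bohne, N.-E., Ciarlet, P., Jr., Sauter, S.: Crouzeix–Raviart elements on simplicial meshes in $d$ dimensions. Preprint (2024)
5. Bouma, T., Gopalakrishnan, J., Harb, A.: Convergence rates of the DPG method with reduced test space degree. Comput. Math. Appl. **68**, 1550–1561 (2014)
6. Chen, W., Hu, J., Zhang, M.: Nonconforming finite element methods of order two and order three for the Stokes flow in three dimensions. arXiv:2212.11748 (2022)
7. Ciarlet, P., Jr., Dunkl, C.F., Sauter, S.A.: A family of Crouzeix–Raviart finite elements in 3D. Anal. Appl. **16**, 649–691 (2018)
8. Führer, T., Heuer, N.: Robust DPG Fortin operators. arXiv:2301.13021 (2023)
9. Gopalakrishnan, J., Qiu, W.: An analysis of the practical DPG method. Math. Comp. **83**, 537–552 (2014)
10. Hu, J., Ma, R.: The enriched Crouzeix–Raviart elements are equivalent to the Raviart–Thomas elements. J. Sci. Comput. **63**, 410–425 (2015)
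11. Lovász, L.: Stable sets and polynomials. Discrete Math. **124**, 137–153 (1994)
12. Matthies, G., Tobiska, L.: Inf-sup stable non-conforming finite elements of arbitrary order on triangles. Numer. Math. **102**, 293–309 (2005)
13. Peralta, G.: Error estimates for mixed and hybrid FEM for elliptic optimal control problems with penalizations. Adv. Comput. Math. **48**, article 70 (2022)
14. Raviart, P.-A., Thomas, J.-M.: Primal hybrid finite element methods for 2nd order elliptic equations. Math. Comp. **31**, 391–413 (1977)
15. Stenberg, R.: Postprocessing schemes for some mixed finite elements. RAIRO Modél. Math. Anal. Numér. **25**, 151–167 (1991)
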